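# THE PRICE OF THE NONSMOOTH TERM IN EXACT PENALIZATION WITH SAMPLED DATA

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to logarithmic factors, the worst case number of samples needed to compute an $\varepsilon$-critical point of an exact penalty function. The cost and constraints have Lipschitz derivatives, and their values and derivatives are known through unbiased estimates of bounded variance. The initial optimality gap is bounded, the number of variables is arbitrary, and criticality is measured as for prox-linear methods. Let $r\le 1$ be the coefficient of the nonsmooth term, and let the Jacobian of the $p$ constraints have $p-k$ singular values uniformly bounded away from zero, which is no restriction if $k=p$. For each fixed $k$ the answer is
$$\varepsilon^{-4}+\varepsilon^{-3}(r/\varepsilon)^{2k/(k+2)}.$$
Thus the nonsmooth term leaves the exponent of smooth optimization unchanged if $k\le2$. For $k\ge3$ it does so down to the threshold $r=\varepsilon^{1/2-1/k}$ and below it, and not for larger powers. If the sampled derivatives are also Lipschitz in mean square, $r=1$ and $k\ge1$, the answer is $\varepsilon^{-4}+\varepsilon^{-5+8/(k+2)}$.

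**AMS Classifications:** 90C30, 90C15, 90C31, 90C60.

**Key Words:** Exact penalty, expectation constraints, degeneracy, sample complexity, lower bounds.

## 1.- Introduction

Our subject is the nonlinear program
$$\min f(x)\ ;\ g_i(x)=0,\ i\in I\ ;\ g_j(x)\le0,\ j\in J, \tag{P}$$
where $x\in\mathbb R^n$ and $(I,J)$ is a partition of $\{1,\dots,p\}$. Let $z^\sharp$ be obtained from $z\in\mathbb R^p$ by replacing $z_j$ with $z_j^+$ for $j\in J$. A classical approach, see Han and Mangasarian [11], is to minimize $f+r\|g^\sharp\|$ with $r$ larger than the norm of a multiplier. Bonnans [3] studied the potential
$$\mathcal L_r(x,\hat\lambda):=f(x)+\hat\lambda^tg(x)+r\|g(x)^\sharp\|. \tag{1.1}$$
He proved that if a local solution has a unique multiplier $\bar\lambda$, and $\hat\lambda$ satisfies certain sign conditions, then (1.1) is locally exact for every $r>\|\hat\lambda-\bar\lambda\|$. One of his motives was that a large nonsmooth term slows algorithms down. This leads to two questions. How much does the nonsmooth term cost to the best possible algorithm? How small must it be in order to cost nothing?

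We answer both questions when the data are expectations that have to be sampled. For a smooth cost without constraints, a gradient of norm $\varepsilon$ requires of the order of $\varepsilon^{-4}$ samples of bounded variance (Arjevani et al. [2]). For potentials such as (1.1), the usual measure of criticality is the length of the prox-linear step (Drusvyatskiy and Paquette [9]). The best bounds we know for this measure are $O(\varepsilon^{-6})$ under bounded variance, and $O(\varepsilon^{-5})$ when the samples are also smooth in mean square. See Zhang and Xiao [17], Tran-Dinh et al. [14] and Wu and Grimmer [16]; the tolerance in [16, 17] is our $\varepsilon^2$. Bounds for other criteria under expectation constraints are reviewed in Cui et al. [8]. Lower bounds separating compositional problems from ordinary stochastic optimization were asked for, in a related setting, by Wang et al. [15].

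We show that the optimal exponent depends on $r$ and on a uniform bound $k$ for the rank deficiency of $g'$. This number also bounds the dimension of every set of multipliers, and one may always take $k=p$. For $r=1$, Lipschitz derivatives and bounded variance, the exponent is
$$\max\{4,\ 5-4/(k+2)\}.$$
For each fixed number of constraints, and with no constraint qualification, this improves on both bounds above while using the weaker assumption on the samples. Unlike those bounds, ours has a constant that grows with $k$.

The mechanism is the following. The nonsmooth term is expensive because $g$ seems to be needed with accuracy $\varepsilon^2/r$. However, an error in the value of $g$ is only a perturbation of the right hand side of (P), the kind of perturbation that underlies exact penalization (Clarke [7], Burke [4]). Enough descent for a perturbed potential is also descent for the true one, so we may guess the value instead of measuring it. Measuring $g$ with $N$ times the required error takes $r^2\varepsilon^{-4}N^{-2}$ samples. It leaves $N^k$ essentially different guesses, each of which can be tried with $\varepsilon^{-2}$ samples. Our formula balances these two costs, paid $1/\varepsilon$ times. The difficulty is that wrong guesses may produce long useless runs, while the right guess is lost as soon as the point moves.

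Section 2 contains the statements. Section 3 builds a recursive search over right hand sides that overcomes this difficulty. The upper and lower bounds are proved in sections 4 and 5. Section 6 returns to problem (P) and to the size of $r$.

## 2.- Main Results

Norms are Euclidean for vectors and Frobenius for matrices, and $\|\cdot\|_{op}$ is the operator norm. We incorporate the smooth term $\hat\lambda^tg$ in $f$ and consider, for $0<r\le1$,
$$\theta_r(x):=f(x)+r\,h(g(x)),\qquad h(z):=\max_{\mu\in M}\mu^tz .$$
Here $M$ is a compact convex subset of the unit ball of $\mathbb R^p$ with nonempty interior. The choice $M=\{\|\mu\|\le1\ ;\ \mu_J\ge0\}$ gives $h(z)=\|z^\sharp\|$.

We call $x$ an *$\varepsilon$-critical point* if there is $\lambda\in rM$ such that
$$\|\nabla f(x)+g'(x)^t\lambda\|\le\varepsilon,\qquad r\,h(g(x))-\lambda^tg(x)\le\varepsilon^2. \tag{2.2}$$
Proposition 6.1 compares (2.2) with the prox-linear criterion and with the optimality system of (P). Given an integer $0\le k\le p$, we make the following hypotheses, with constants normalized to one.

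**(H1)** $\nabla f$ and $g'$ are Lipschitz on $\mathbb R^n$ with constant 1.

**(H2)** $\theta_r(0)-\inf\theta_r\le1$.

**(H3)** For every $x$, at least $p-k$ singular values of $g'(x)$ are $\ge1$.

Hypothesis (H3) is void if $k=p$, and is uniform linear independence if $k=0$.

Put $\Phi:=(f,g)$. In one *sample* an algorithm chooses two points, possibly equal. An independent random element $\xi$ is then drawn, and the algorithm receives estimates $\Phi_\xi(x)$, $\Phi'_\xi(x)$ of $\Phi(x)$, $\Phi'(x)$ at both points. We assume (H4) below, and sometimes (H5).

**(H4)** The estimates are unbiased, and $\mathbb E\|\Phi_\xi(x)-\Phi(x)\|^2+\mathbb E\|\Phi'_\xi(x)-\Phi'(x)\|^2\le1$ for all $x$.

**(H5)** $\mathbb E\|\Phi'_\xi(x)-\Phi'_\xi(x')\|^2\le\|x-x'\|^2$ for all $x,x'$.

Algorithms may be adaptive and randomized, and they know $n,M,k,r,\varepsilon$. The notation $\tilde O$ hides a fixed power of $\log(1/\varepsilon)$ and a constant depending only on $k$. In both theorems $\varepsilon$ is smaller than a constant depending only on $k$ and $M$.

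**Theorem 1.** *Let $0\le k\le p$ and $0<r\le1$, and set*
$$\mathcal N:=\varepsilon^{-4}+\varepsilon^{-3}(r/\varepsilon)^{2k/(k+2)}.$$

*(i) There is an algorithm which, under (H1)-(H4), uses $\tilde O(\mathcal N)$ samples and returns an $\varepsilon$-critical point with probability at least $1-\varepsilon$.*

*(ii) There is $c=c(k,M)>0$ with the following property. In some dimension $n$, depending on $\varepsilon$, every algorithm using at most $c\,\mathcal N$ samples has an instance satisfying (H1)-(H4) on which its output lies within distance $\varepsilon$ of an $\varepsilon$-critical point with probability at most $1/3$.*

**Theorem 2.** *Let $1\le k\le p$ and $r=1$. If (H5) is added to the hypotheses, then (i) and (ii) hold with*
$$\mathcal N:=\varepsilon^{-4}+\varepsilon^{-5+8/(k+2)}.$$

The two upper bounds come from one algorithm, and the two lower bounds from one family of instances. We begin with the part of the algorithm that involves no probability.

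## 3.- A Search over Right Hand Sides

In this section and the next we use only that $M$ is compact, convex and contained in the unit ball. We may therefore assume $r\ge\sqrt\varepsilon$. Otherwise, replace $(r,M)$ by $(\sqrt\varepsilon,\,rM/\sqrt\varepsilon)$, which changes neither the problem nor the order of $\mathcal N$.

Let $\beta\ge2$ be a constant depending only on $k$, to be chosen in section 4. Set
$$\rho:=\varepsilon/9,\qquad\kappa:=1+\sqrt k,\qquad \ell_0:=1,\qquad\ell_j:=2^{\beta j}/r\quad(j\ge1).$$
Then $\ell_j\ge4\ell_{j-1}$. Let $m$ be the largest integer such that
$$200\,\kappa\,m\,\rho\,\ell_m\le1. \tag{3.3}$$
For small $\varepsilon$ we have $1\le m=O(\log(1/\varepsilon))$, and by maximality $\ell_m$ equals $1/\varepsilon$ up to a logarithmic factor. For $0\le j\le m$ put
$$s:=\frac{\rho^2}{4\kappa mr},\qquad \delta_j:=\frac{2^js}{8m},\qquad R_j:=2^js\Big(2-\frac jm\Big).$$
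These numbers satisfy
$$R_{j-1}=\tfrac12R_j+4\delta_j. \tag{3.4}$$
The perturbed potentials are $\theta^e(x):=f(x)+r\,h(g(x)+e)$, for $e\in\mathbb R^p$. They satisfy
$$|\theta^e(x)-\theta^{e'}(x)|\le r\|e-e'\|. \tag{3.5}$$

We first isolate the part of a perturbation that a restoration step cannot remove. Fix a point $x_0$ and a matrix $G$ with $\|G-g'(x_0)\|\le1/8$. Let $D$ be the pseudo-inverse of $G$ truncated to its $p-k$ largest singular values. Let the columns of $V\in\mathbb R^{p\times k}$ be the remaining left singular vectors. By (H3),
$$\|D\|_{op}\le2,\qquad DV=0,\qquad GD+VV^t=\mathrm{Id}.$$
For $\|x-x_0\|\le1/8$, the matrix $S(x):=g'(x)D+VV^t$ satisfies $\|S(x)-\mathrm{Id}\|_{op}\le1/2$ and $S(x)V=V$. Also $\|g'(x)D\|_{op}\le3/2$. Define
$$v(x,e):=S(x)^{-1}e,\qquad w(x,e):=V^tv(x,e)\in\mathbb R^k.$$
Then
$$e=g'(x)D\,v(x,e)+V\,w(x,e),\qquad w(x,e+Va)=w(x,e)+a. \tag{3.6}$$
Since $\|S^{-1}\|_{op}\le2$ and $S$ is 2-Lipschitz, we also have
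$$\|w(x',e')-w(x,e)\|\le2\|e'-e\|+8\|x'-x\|\,\|e\|. \tag{3.7}$$

We now define procedures $\mathrm{Search}_j(x,z)$ for $0\le j\le m$. The vector $z$ is a guess for $g(x)$. The *error* of the call is $e:=z-g(x)$, and it is unknown to the procedure. A call either *succeeds* or *fails*. In both cases it returns a point and a counter $t$.

**Level 0.** Obtain $a$ and $A$ with
$$\|a-\nabla f(x)\|\le\rho,\qquad\|A-g'(x)\|\le\rho. \tag{3.8}$$
Let $d$ maximize $r\,h(z)-a^td-r\,h(z+Ad)$ over $\|d\|\le\rho$. If the maximum exceeds $5\rho^2$, succeed and return $(x+d,1)$. Otherwise fail and return $(x,0)$. This is the usual first order trust region step for a composite function, see Cartis et al. [6].

**Level $j\ge1$.** Start with $x':=x$ and $t:=0$, and perform *rounds*. A round carries out the following operations for each $\sigma\in\{-1,1\}^k$ in turn (just once if $k=0$).

1. Obtain $\Delta$ with
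$$\|\Delta-(g(x')-g(x))\|\le\delta_j. \tag{3.9}$$
2. Call the *child* $\mathrm{Search}_{j-1}(x',\,z+\Delta-\frac12R_jV\sigma)$, and let $(x'',t')$ be its result.
3. If $t'\ge2^{j-1}$, *accept* the result: set $x':=x''$ and $t:=t+t'$. Otherwise discard it.
4. If $t\ge\ell_j$, succeed and return $(x',t)$.

If a round is completed and all its children have failed, fail and return $(x',t)$. Otherwise begin another round.

A successful child has $t'\ge\ell_{j-1}\ge2^{j-1}$ and is accepted. Hence a call that returns $t$ makes at most $1+t/\ell_{j-1}$ rounds. By induction, $t\le2\ell_j$, the returned point is within $\rho t$ of $x$, and all points visited during the call are within $2\rho\ell_j$ of $x$. In operation 1 we have $\|x'-x\|\le\rho\ell_j$. None of these facts depends on (3.8) or (3.9).

For the rest of the section, assume that (3.8) and (3.9) always hold. The error of a child is
$$e'=e+\zeta-\tfrac12R_jV\sigma\quad\text{with }\|\zeta\|\le\delta_j,\qquad\text{so that}\quad\|e'-e\|\le\kappa2^js. \tag{3.10}$$

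**Proposition 3.1.** If a call of level $j$ at $x$, with any error $e$, returns $(x',t)$, then
$$\theta^e(x')\le\theta^e(x)-(2-j/m)\rho^2t.$$

*Proof.* At level 0, (3.8) changes the linearized decrease by at most $2\rho^2$, and by (H1) the linearization error is at most $\rho^2$. A successful step therefore decreases $\theta^e$ by at least $2\rho^2$.

At level $j$, consider an accepted child with error $e'$ and counter $t'\ge2^{j-1}$. By induction it decreases $\theta^{e'}$ by at least $(2-(j-1)/m)\rho^2t'$. By (3.5) and (3.10), the decrease of $\theta^e$ differs from that of $\theta^{e'}$ by at most
$$2r\kappa2^js=2^{j-1}\rho^2/m\le\rho^2t'/m.$$
We conclude by summing over the accepted children. ∎

The next result shows that a failure at the top level is also useful.

**Proposition 3.2.** Let $\|z_0-g(x_0)\|\le\delta_m$, and run $\mathrm{Search}_m(x_0,z_0)$.

(a) If the call succeeds, it decreases $\theta_r$ by at least $\rho^2\ell_m/2$.

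(b) If it fails, an $\varepsilon$-critical point can be computed from the record of the call and from estimates of $g$ and $g'$, with accuracy $\delta_0/16$, at $m+1$ points.

*Proof.* Part (a) follows from Proposition 3.1 and (3.5), because $2r\delta_m\le\rho^2\ell_m/2$.

We prove (b). By (3.3), all points visited are within $1/8$ of $x_0$. By (3.10), the errors of all calls have norm at most $\bar e:=3\kappa2^ms$. Using (3.3), $2^m/r\le\ell_m$ and $2^{m-j}\ell_j\le\ell_m$, we get
$$\bar e\le\rho/200,\qquad 8\rho\,\ell_j\,\bar e\le\delta_j. \tag{3.11}$$
Consider any call, with arguments $(x,z)$ and error $e$. Substituting estimates of $g(x)$ and $g'(x)$ of accuracy $\delta_0/16$ in the definition of $v$ gives a vector $\tilde v$ with
$$\|\tilde v-v(x,e)\|\le\delta_0 .$$
Indeed the estimated matrix $S$ has an inverse of operator norm at most 3, and $\|e\|\le1$.

Say that a call of level $j$ is *good* if $\|w(x,e)\|_\infty\le R_j$. The top call is good, since $2\delta_m\le R_m$.

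Suppose that we hold a good failed call of level $j\ge1$. Compute $\tilde v$, and let $\sigma$ be the vector of signs of $V^t\tilde v$. Each $\sigma_iw_i(x,e)$ lies in $[-\delta_j,R_j]$, so
$$\|w(x,e)-\tfrac12R_j\sigma\|_\infty\le\tfrac12R_j+\delta_j.$$
Take the child with this $\sigma$ in the last round, and denote its point and error by $x'$ and $e'$. This child failed, as did all children of that round. By (3.6), (3.7), (3.10), (3.11) and (3.4),
$$\|w(x',e')\|_\infty\le\tfrac12R_j+\delta_j+2\delta_j+8\rho\ell_j\bar e\le R_{j-1}.$$
So the child is good as well. After $m$ such choices we hold a good failed call of level 0. Denote again its arguments by $(x,z)$ and its error by $e$.

Because this call failed, (3.8) and the minimax theorem give
$$7\rho^2\ge\max_{\|d\|\le\rho}\{r\,h(z)-\nabla f(x)^td-r\,h(z+g'(x)d)\}
=\min_{\lambda\in rM}\{r\,h(z)-\lambda^tz+\rho\|\nabla f(x)+g'(x)^t\lambda\|\}.$$
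Both terms in the last expression are nonnegative. Hence some $\lambda\in rM$ satisfies
$$\|\nabla f(x)+g'(x)^t\lambda\|\le7\rho,\qquad r\,h(z)-\lambda^tz\le7\rho^2.$$
We output the restored point $x^*:=x+D\tilde v$. By (3.11), $\|x^*-x\|\le2(2\bar e+\delta_0)\le\rho$. By (3.6),
$$g(x^*)-z=[g(x^*)-g(x)-g'(x)D\tilde v]+g'(x)D(\tilde v-v(x,e))-Vw(x,e).$$
Since $R_0=2s$, it follows that
$$r\|g(x^*)-z\|\le\tfrac12\rho^2+r\big(\tfrac32\delta_0+2\sqrt k\,s\big)\le\rho^2.$$
At $(x^*,\lambda)$, the two residuals in (2.2) are therefore at most $9\rho=\varepsilon$ and $9\rho^2\le\varepsilon^2$. ∎

## 4.- Proof of the Upper Bounds

We first count the cost of a search. The point is that a discarded run is short compared with the number of guesses at its level.

**Proposition 4.1.** Let $q\ge\max(k,\beta)$ depend only on $k$. Assume that a call of level 0 costs at most $U$, and that operation 1 at level $j$ costs at most $2^{jq}U$. Then a call of level $m$ costs $\tilde O\big(U(\ell_m+2^{mq})\big)$.

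*Proof.* Define $a_0:=U$, $b_0:=0$ and
$$a_j:=2^q\big(a_{j-1}+2^{jq}U+2^{j-1}b_{j-1}\big),\qquad b_j:=b_{j-1}+a_j/\ell_{j-1}.$$
We claim that a call of level $j$ that returns $t$ costs at most $a_j+b_jt$. Argue by induction. The counters of the accepted children add up to $t$, so their terms $b_{j-1}t'$ add up to $b_{j-1}t$. A discarded child has $t'<2^{j-1}$, so all other costs amount to at most $a_j$ per round. There are at most $1+t/\ell_{j-1}$ rounds, and the claim follows.

The sequence $c_j:=2^{-jq}a_j$ is nondecreasing. As $\ell_i\ge4^i$ and $q\ge2$,
$$b_{j-1}=\sum_{i=1}^{j-1}\frac{c_i2^{iq}}{\ell_{i-1}}\le4j\,c_{j-1}2^{(j-1)(q-2)}.$$
Hence $c_j\le(1+8j2^{-j})c_{j-1}+2^qU$. The product of the factors $1+8j2^{-j}$ converges, so $c_j=O((j+1)U)$. Finally, since $\beta\le q$,
$$b_m\ell_m=a_1\ell_m+\sum_{i=2}^mc_i\,2^{iq+\beta(m-i+1)}=\tilde O\big(U(\ell_m+2^{mq})\big).$$
As $t\le2\ell_m$, the result follows. ∎

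We shall use the following form of the median of means estimator (Minsker [12]). Let $Y$ be a random vector in a Euclidean space, with $\mathbb E\|Y-\mathbb EY\|^2\le\nu$. From $O((1+\nu/\delta^2)\log(1/\alpha))$ independent copies one can compute a vector that is within $\delta$ of $\mathbb EY$ with probability at least $1-\alpha$. The constant is absolute. Every estimate below is made in this way, with fresh samples and $\alpha=\varepsilon^7$.

The algorithm starts from $x_0=0$ and works in *phases*. A phase estimates $g(x_0)$ with accuracy $\delta_m$ and $g'(x_0)$ with accuracy $1/8$, and then runs $\mathrm{Search}_m$. After a success, the next phase starts from the returned point. After a failure, the algorithm applies Proposition 3.2(b) and stops.

If all estimates are accurate, (H2) and Proposition 3.2(a) show that a failure occurs within
$$1+2/(\rho^2\ell_m)=\tilde O(1/\varepsilon)$$
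phases. We abort if this number is exceeded, or if an inaccurate estimate makes some operation undefined. Note that, up to logarithmic factors,
$$\delta_j\approx2^j\varepsilon^2/r,\qquad2^{\beta m}=r\ell_m\approx r/\varepsilon. \tag{4.12}$$
In particular the final step, which is made only once, costs $\tilde O(\varepsilon^{-4})$.

*Proof of Theorem 1(i).* Take $q:=\max(k,2)$ and $\beta:=1+q/2$. Obtaining (3.8) costs $\tilde O(\varepsilon^{-2})$.

For (3.9), put $d:=x'-x$ and $Y:=g'_\xi(x+\tau d)d$, with $\tau$ uniform on $[0,1]$. (Sampled Hessians are integrated in a similar way in [1].) Then $\mathbb EY=g(x')-g(x)$, and the variance of $Y$ is at most $\|d\|^2+\|d\|^4\le2\rho^2\ell_j^2$. The cost is
$$\tilde O(1+\rho^2\ell_j^2/\delta_j^2)=\tilde O(\varepsilon^{-2}2^{(2\beta-2)j})=\tilde O(\varepsilon^{-2}2^{jq}).$$
So Proposition 4.1 applies with $U=\tilde O(\varepsilon^{-2})$. By (4.12), the estimates that open a phase cost $\tilde O(r^2\varepsilon^{-4}4^{-m})=\tilde O(\varepsilon^{-2}2^{mq})$. The total is
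$$\tilde O\big(\varepsilon^{-4}+\varepsilon^{-3}2^{mq}\big)=\tilde O\big(\varepsilon^{-4}+\varepsilon^{-3}(r/\varepsilon)^{2q/(q+2)}\big)=\tilde O(\mathcal N).$$
This bound holds whether or not the estimates are accurate. There are $\tilde O(\varepsilon^{-5})$ estimates, so all are accurate with probability at least $1-\varepsilon$. ∎

*Proof of Theorem 2(i).* Take $q:=\max(k,6)$ and $\beta:=(q+2)/4$. We use recursive estimates of derivatives, as in [10, 13], together with the first order correction of [17].

A call of level $j$ at $x$ now receives, as a further argument, an estimate of $\Phi'(x)$ with accuracy
$$\eta_j:=\delta_j/(2\rho\ell_j).$$
We have $\eta_{j-1}\ge2\eta_j$ and $\eta_0\le\rho$. In particular (3.8) needs no sample.

In operation 1, with $d:=x'-x$, we make two estimates.

- We estimate the mean of $(g'_\xi(x+\tau d)-g'_\xi(x))d$ with accuracy $\delta_j/2$. Adding the inherited estimate of $g'(x)d$ gives (3.9).
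- We estimate the mean of $\Phi'_\xi(x')-\Phi'_\xi(x)$ with accuracy $\eta_j$. Adding the inherited matrix gives the estimate of $\Phi'(x')$ required by the child.

By (H5) the variances are at most $\|d\|^4$ and $\|d\|^2$. Both estimates therefore cost
$$\tilde O(1+\rho^4\ell_j^4/\delta_j^2)=\tilde O(2^{(4\beta-2)j})=\tilde O(2^{jq}),$$
and Proposition 4.1 applies with $U=\tilde O(1)$. Opening a phase now includes estimating $\Phi'(x_0)$ with accuracy $\eta_m$, and costs $\tilde O(\varepsilon^{-4}4^{-m})=\tilde O(2^{mq})$. The total is
$$\tilde O\big(\varepsilon^{-4}+\varepsilon^{-1-4q/(q+2)}\big)=\tilde O(\mathcal N).$$
The probability of success is bounded as before. ∎

## 5.- Proof of the Lower Bounds

We use a chain of hidden coordinates with a radial cut-off, as in Carmon et al. [5], and samples that erase information with high probability, as in [2]. The additional feature is a lock on each link of the chain. It opens only near one right hand side, its *key*, which the algorithm must either measure or guess. The notation of sections 3 and 4 is not used here.

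Let $M$ contain the ball of center $\mu_0$ and radius $\gamma>0$. The letter $C$ denotes constants depending only on $k$ and $\gamma$. The constants $A,B_0,L\ge1$ are of the same kind, and will be chosen in this order.

Fix a $C^\infty$ function $\alpha:\mathbb R\to[0,1]$ equal to 0 on $(-\infty,1/2]$ and to 1 on $[1,\infty)$. Since $1-\alpha$ is nonnegative and has a bounded second derivative, $\alpha'^2\le C(1-\alpha)$. Let $T,N,H$ be positive integers, let $B\ge B_0N$, and put $R:=TB^2$. Define
$$\varphi(y):=1-\alpha(\|y\|/2),\qquad\psi(t):=2\arctan t,\qquad\chi(t):=\int_0^t\alpha(|\tau|)\Big(1-\alpha\Big(\frac{\tau}{2B}\Big)\Big)d\tau.$$
These functions have the following properties.

- $\varphi(y)=1$ if $\|y\|\le1$, and $\varphi(y)=0$ if $\|y\|\ge2$.
- $\psi'>0$, and $\psi'\ge1$ on $[-1,1]$.
- $0\le\chi'\le1$, $\chi\le2B$, $\chi=0$ on $[-1/2,1/2]$, and $\chi'(t)=1$ if $|t|\ge1$ and $t\le B$.

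The hidden data are, for $1\le j\le T$, an index $i_j\in\{1,\dots,H\}$ and a key $u_j\in\{0,5,\dots,5(N-1)\}^k$. For $X\in\mathbb R^{T\times H}$ and $y\in\mathbb R^k$, set
$$z_j:=\varphi\Big(\frac X{2R}\Big)X_{j,i_j},\qquad\alpha_j:=\alpha(z_j/B),\qquad\omega_j:=(1-\alpha_j)\prod_{l<j}\alpha_l,$$
$$u(X):=\sum_j\omega_ju_j,\qquad\Psi(X,y):=\sum_j\omega_j\,\varphi(y-u_j)\,\psi(z_j),$$
$$F(X,y):=\tfrac12\big((\|X\|-R)^+\big)^2-\sum_j\chi(z_j)-\Psi(X,y).$$
If $k=0$, then $y$ and $u$ are absent and $\varphi(y-u_j)$ means 1.

The variable of the instance is $x=(L\varepsilon X,\,L\varepsilon y,\,y')$, with $y'\in\mathbb R^{p-k}$. With $b:=4L\varepsilon^2$, its data are
$$g(x):=\Big(\frac{Ab}r\,(y-u(X)),\ y'\Big),\qquad f(x):=b\,F(X,y)-r\mu_0^tg(x). \tag{5.13}$$
The block $y'$ ensures (H3).

Let $\xi=(\xi_1,\xi_2)$ consist of independent Bernoulli variables with means $\pi_1,\pi_2$. A sample returns the values and derivatives of (5.13), with $\Psi$ replaced by $\xi_1\Psi/\pi_1$ and $u$ replaced by $\xi_2u/\pi_2$. These estimates are unbiased. If $k=0$ we put $\xi_2=\pi_2=0$.

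**Proposition 5.1.** The function $\Psi$ and its first two derivatives are bounded by $C$, and $\nabla F$ is $C$-Lipschitz. The map $u$ and its first two derivatives are bounded by $CN$, $CN/B$ and $CN/B^2$. Second derivatives are measured here in operator norm.

*Proof.* Let $|c_j|\le1$ and $\Omega:=\sum c_j\omega_j$. For $i<j$ put
$$P_j:=\prod_{l<j}\alpha_l,\qquad P_{ij}:=\prod_{l<j,\ l\ne i}\alpha_l.$$
The function $\Omega$ is affine in each $\alpha_j$. Its derivative in $\alpha_j$ is $P_j$ times a factor that is bounded by 2 and depends only on the $\alpha_l$ with $l>j$. Its mixed derivative in $\alpha_i,\alpha_j$ is therefore bounded by $2P_{ij}$. Moreover
$$\sum_j(1-\alpha_j)P_j\le1,\qquad\sum_{i<j}(1-\alpha_i)(1-\alpha_j)P_{ij}\le1.$$
Indeed, for independent trials with success probabilities $\alpha_l$, the summands are the probabilities of the positions of the first failure, and of the first two failures.

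Since $\alpha'^2\le C(1-\alpha)$, the gradient of $\Omega$ in $z$ has norm at most $C/B$. For the same reason, the off-diagonal part of its Hessian has Frobenius norm at most $C/B^2$. The diagonal entries are also bounded by $C/B^2$. As the $c_j$ are arbitrary, we obtain, for every unit vector $d$ in the space of $z$,
$$\sum_j\omega_j\le1,\qquad\sum_j|\omega_j'd|\le C/B,\qquad\sum_j|\omega_j''(d,d)|\le C/B^2. \tag{5.14}$$
The product rule now gives the bounds on $\Psi$ and $u$ as functions of $(z,y)$.

The map $X\mapsto z$ has first and second derivatives bounded by $C$ and $C/R$. The gradient of $\sum\chi(z_j)$ has norm at most $\sqrt T$, and its Hessian is bounded. Since $R\ge\max(B,\sqrt T)$, the chain rule completes the proof. ∎

**Proposition 5.2.** Assume $k=0$ or $\varepsilon\le\gamma r/4$. If $A$ and $B_0$ are large enough, every $\varepsilon$-critical point satisfies $\|y-u(X)\|\le1$ and $z_T>B$. Every point within distance $\varepsilon$ of such a point satisfies $z_T\ge1$.

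*Proof.* Write the multiplier in (2.2) as $\lambda=r(\mu_0+\mu)$, with $\mu=(\mu',\mu'')\in\mathbb R^k\times\mathbb R^{p-k}$. The first condition in (2.2) gives
$$\big\|\nabla_{X,y}\big[F+A\mu'^t(y-u)\big]\big\|\le1/4,\qquad r\|\mu''\|\le\varepsilon. \tag{5.15}$$
The component in $y$ shows that $A\|\mu'\|\le C$, with $C$ independent of $A$. If $k\ge1$ and $A$ is large, we thus have $\|\mu\|\le\gamma/2$. The second condition in (2.2) then yields
$$\varepsilon^2\ge r(\gamma-\|\mu\|)\|g(x)\|\ge\tfrac12\gamma Ab\,\|y-u(X)\|.$$
Hence $\|y-u(X)\|\le1$ for large $A$.

The component in $X$ of (5.15) gives $(\|X\|-R)^+\le C\sqrt T$. For large $B_0$ it follows that $\|X\|<2R-1$, so that $z_j=X_{j,i_j}$ within distance 1 of $X$. The gradient of the first term of $F$ is $\nu X$, with $0\le\nu\le C/B^2$.

Suppose that some $z_j\le B$, and take the first such $j$. The component of (5.15) along $X_{j,i_j}$, together with (5.14), gives
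$$\chi'(z_j)+\omega_j\varphi(y-u_j)\psi'(z_j)\le\tfrac14+\nu z_j+CN/B<1$$
for large $B_0$. Both terms on the left are nonnegative. Thus $\chi'(z_j)<1$, which forces $|z_j|<1$. Then $\alpha_j=0$, while $\alpha_l=1$ for $l<j$. So $\omega_j=1$, $u(X)=u_j$ and $\varphi(y-u_j)=1$. The second term on the left is then at least 1, a contradiction.

Hence $z_T>B$. A displacement of $x$ by $\varepsilon$ moves $X$ by at most 1, which gives the last assertion. ∎

**Proposition 5.3.** Put $\pi:=\pi_2+2\pi_1N^{-k}$, and draw the hidden data independently and uniformly. If $H$ is large enough, any algorithm using at most $T/(16\pi)$ samples returns a point with $z_T\ge1$ with probability at most $1/3$.

*Proof.* Divide the run into stages $1,2,\dots$ A sample taken in stage $j\le T$ *ends* the stage in either of two cases:

- $\xi_2=1$;
- $\xi_1=1$, and $\|y-u_j\|\le2$ at one of its two points.

We introduce a modified oracle. In stage $j$ it restricts all sums in $F$, $\Psi$ and $u$ to the indices $l<j$, except for the sample that ends the stage, where it restricts them to $l\le j$.

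Call a point chosen in stage $j$ *lucky* if $|z_l|\ge1/2$ for some $l\ge j$. Near a point that is not lucky, $\chi(z_l)=0$ for $l\ge j$ and $\omega_l=0$ for $l>j$. If in addition the sample does not end the stage, the sampled terms of index $j$ vanish near that point. So the true and modified runs coincide until a lucky point is chosen. We now consider the modified run.

Up to the end of stage $j$, the points chosen and the division into stages do not depend on $(i_l)_{l\ge j}$. The matrix $\varphi(X/(2R))X$ has norm at most $4R$, so at most $64R^2$ of its entries have modulus $\ge1/2$. Each chosen point, the output included, is therefore lucky with probability at most $64R^2/H$. For large $H$, the probability that any point is lucky is at most $1/12$.

Call a stage *short* if it is ended by one of its first $\lfloor1/(8\pi)\rfloor$ samples. Condition on the past at the beginning of stage $j$; the key $u_j$ is still uniform. Consider the continuation in which the oracle always restricts the sums to $l<j$. The points of each of its samples are independent of $u_j$ and of the variables $\xi_1,\xi_2$ of that sample. A vector $y$ is within distance 2 of at most one possible key. So each of these samples meets the ending condition with probability at most $\pi$. This continuation agrees with the modified run until the stage ends. Hence stage $j$ is short with probability at most $1/8$.

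A completed stage that is not short uses more than $1/(8\pi)$ samples. Ending all $T$ stages thus requires at least $T/2$ short ones. By Markov's inequality this has probability at most $1/4$. If stage $T$ has not ended and no point is lucky, the output has $|z_T|<1/2$. The probability in the statement is therefore at most $1/4+1/12=1/3$. ∎

*Proof of Theorems 1(ii) and 2(ii).* We first check the hypotheses. By Proposition 5.1, the gradient of $bF$ with respect to $x$ has Lipschitz constant $C/L$. Fix $L$ so that this is at most $1/2$.

We have $\theta_r\ge bF\ge-b(2BT+C)$ and $\theta_r(0)\le CbN$. So (H2) holds for
$$T:=\lfloor c_0/(\varepsilon^2B)\rfloor,$$
with $c_0$ a small constant.

The contribution of $\Psi$ to the variance in (H4) is at most $C\varepsilon^2/\pi_1$. For Theorem 1 we take $\pi_1:=C_1\varepsilon^2$, with $C_1$ large. For Theorem 2 we take $\pi_1:=1$, so that $F$ is sampled exactly.

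When $k\ge1$ we take $B:=1/\varepsilon$. The map $x\mapsto(Ab/r)u(X)$, its derivative and the Lipschitz constant of its derivative are then all bounded by $C\varepsilon^2N/r$. We set
$$\pi_2:=C_2\,\varepsilon^4N^2/r^2.$$
If $C_2$ is large and $\pi_2\le1$, the contributions of this map to (H1), (H4) and (H5) are as small as we wish. So (H1)-(H4) hold, and (H5) holds when $\pi_1=1$.

By Propositions 5.2 and 5.3, and averaging over the hidden data, $T/(16\pi)$ samples are not enough. It remains to choose $N$. In each case below, the conditions $B\ge B_0N$ and $\pi_1,\pi_2\le1$ and the assumption of Proposition 5.2 hold for small $\varepsilon$.

a) *Theorem 1, first term.* Use the construction with $k=0$, $N=1$ and $B=B_0$. It satisfies (H3) for every value of $k$. Here $T$ and $1/\pi$ are both of order $\varepsilon^{-2}$. We recover the bound $c\,\varepsilon^{-4}$ of [2].

b) *Theorem 1, second term.* This term is dominated by the first unless $k\ge3$ and $r\ge\sqrt\varepsilon$. In that case take $N:=\lceil(r/\varepsilon)^{2/(k+2)}\rceil$. Then $T$ is of order $1/\varepsilon$ and
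$$\pi\le C\varepsilon^2(r/\varepsilon)^{-2k/(k+2)},$$
which gives the required bound.

c) *Theorem 2, second term.* This term is dominated by the first unless $k>6$. In that case take $N:=\lceil\varepsilon^{-4/(k+2)}\rceil$. Then $\pi\le C\varepsilon^{4k/(k+2)}$, so $T/\pi\ge c\,\varepsilon^{-5+8/(k+2)}$.

d) *Theorem 2, first term.* In (5.13), replace $F$ by 0 and $u(X)$ by a single uniform key $u_1$. Take $N=8$ and $\pi_2$ as above. Hypotheses (H1)-(H5) still hold. By the first part of the proof of Proposition 5.2, a point within distance $\varepsilon$ of an $\varepsilon$-critical point has $\|y-u_1\|\le2$, and so determines $u_1$. The answers do not depend on $u_1$ as long as $\xi_2=0$. With at most $1/(8\pi_2)$ samples, a number of order $\varepsilon^{-4}$, the probability of success is therefore at most $1/8+1/8$. ∎

## 6.- Relation with Exact Penalization

Let $d(x)$ be the prox-linear step, i.e. the minimizer of
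$$d\mapsto\nabla f(x)^td+r\,h(g(x)+g'(x)d)+\tfrac12\|d\|^2.$$
The following comparisons are of a standard kind, see [9]. We prove them in order to fix the constants.

**Proposition 6.1.** Assume (H1).

(a) If $x$ is $\varepsilon$-critical, then $\|d(x)\|\le2\varepsilon$. If $\|d(x)\|\le\varepsilon/3$, then $x+d(x)$ is $\varepsilon$-critical.

(b) Let $h(z)=\|z^\sharp\|$. If (2.2) holds with $\|\lambda\|\le r/2$, then $r\|g(x)^\sharp\|\le2\varepsilon^2$ and $|\lambda^tg(x)|\le\varepsilon^2$. Conversely, (2.2) holds whenever
$$\|\lambda\|\le r,\quad\lambda_J\ge0,\quad\|\nabla f(x)+g'(x)^t\lambda\|\le\varepsilon,\quad r\|g(x)^\sharp\|+|\lambda^tg(x)|\le\varepsilon^2.$$

*Proof.* (a) Use $r\,h(\cdot)\ge\lambda^t(\cdot)$ and (2.2). The minimum of the prox-linear model is then at most $\varepsilon^2+\varepsilon^2/2$ below its value at 0. Strong convexity gives $\|d(x)\|^2\le3\varepsilon^2$.

Conversely, put $d:=d(x)$. There is $\lambda\in r\,\partial h(g(x)+g'(x)d)$ with $\nabla f(x)+g'(x)^t\lambda=-d$. By (H1), the residuals in (2.2) at $(x+d,\lambda)$ are at most $3\|d\|$ and $\|d\|^2$.

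(b) We have $\lambda^tg(x)\le\lambda^tg(x)^\sharp\le\frac r2\|g(x)^\sharp\|$. Combined with (2.2), this gives both inequalities. The converse is immediate. ∎

By (a), Theorems 1 and 2 also hold for the criterion $\|d(x)\|\le\varepsilon$, with other constants. By (b), the lower bounds apply to every method that solves the optimality system of (P) with these tolerances and a multiplier of norm at most $r$, whether or not it uses a penalty function.

We can now say how small the nonsmooth term has to be. The following is a restatement of Theorem 1.

**Corollary 6.2.** *Assume (H1)-(H4), fix $k$ and $M$, and let $r=\varepsilon^a$ with $a\ge0$. The optimal exponent of $1/\varepsilon$ in the number of samples is*
$$\max\Big\{4,\ 3+\frac{2k(1-a)}{k+2}\Big\}.$$
*It equals the exponent 4 of smooth unconstrained optimization if and only if $k\le2$ or $a\ge\frac12-\frac1k$.*

In the situation of [3], with $k\ge3$, an admissible multiplier estimate with error below $\varepsilon^{1/2-1/k}$ thus allows a locally exact potential (1.1) with exponent 4, provided that this potential satisfies (H1)-(H4). As with any local exactness result, the critical point computed need not be near the given solution.

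Uniqueness of the multiplier is not enough by itself. In the instances (5.13) the Jacobian is onto everywhere, so multipliers are unique, but $k$ of its singular values are only of order $\varepsilon/r$.

Finally, take $M=\{\mu\ge0\ ;\ \sum\mu_i\le1\}$, $r=1$ and $k=p$. Then $\theta_r$ is the maximum of the $p+1$ functions $f,\,f+g_1,\dots,f+g_p$, and no rank condition is imposed. Under (H1), (H2) and (H4), the maximum of three smooth expectations has the same exponent 4 as a single one, whereas the maximum of four has exponent $21/5$.

## References

[1] Arjevani, Y., Carmon, Y., Duchi, J.C., Foster, D.J., Sekhari, A., Sridharan, K., Second-Order Information in Non-Convex Stochastic Optimization: Power and Limitations, *Proc. COLT*, (2020).

[2] Arjevani, Y., Carmon, Y., Duchi, J.C., Foster, D.J., Srebro, N., Woodworth, B., Lower Bounds for Non-Convex Stochastic Optimization, *Math. Programming* **199**, (2023), 165-214.

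[3] Bonnans, J.F., Exact Penalization with a Small Nonsmooth Term, *Rev. Mat. Apl.* **17**, (1996), 37-45.

[4] Burke, J., Calmness and Exact Penalization, *SIAM J. Control Opt.* **29**, (1991), 493-497.

[5] Carmon, Y., Duchi, J.C., Hinder, O., Sidford, A., Lower Bounds for Finding Stationary Points I, *Math. Programming* **184**, (2020), 71-120.

[6] Cartis, C., Gould, N.I.M., Toint, Ph.L., On the Evaluation Complexity of Composite Function Minimization with Applications to Nonconvex Nonlinear Programming, *SIAM J. Optim.* **21**, (2011), 1721-1739.

[7] Clarke, F.H., A New Approach to Lagrange Multipliers, *Math. Oper. Res.* **1**, (1976), 165-174.

[8] Cui, Y., Shi, Q., Wang, X., Xiao, X., A Fletcher's Augmented Lagrangian-Based Stochastic First-Order Method for Nonconvex Equality-Constrained Optimization, arXiv:2606.28230, (2026).

[9] Drusvyatskiy, D., Paquette, C., Efficiency of Minimizing Compositions of Convex Functions and Smooth Maps, *Math. Programming* **178**, (2019), 503-558.

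[10] Fang, C., Li, C.J., Lin, Z., Zhang, T., SPIDER: Near-Optimal Non-Convex Optimization via Stochastic Path-Integrated Differential Estimator, *Proc. NeurIPS*, (2018).

[11] Han, S.P., Mangasarian, O.L., Exact Penalty Functions in Nonlinear Programming, *Math. Programming* **17**, (1979), 251-269.

[12] Minsker, S., Geometric Median and Robust Estimation in Banach Spaces, *Bernoulli* **21**, (2015), 2308-2335.

[13] Nguyen, L.M., Liu, J., Scheinberg, K., Takáč, M., SARAH: A Novel Method for Machine Learning Problems Using Stochastic Recursive Gradient, *Proc. ICML*, (2017).

[14] Tran-Dinh, Q., Pham, N.H., Nguyen, L.M., Stochastic Gauss-Newton Algorithms for Nonconvex Compositional Optimization, *Proc. ICML*, (2020).

[15] Wang, M., Fang, E.X., Liu, H., Stochastic Compositional Gradient Descent: Algorithms for Minimizing Compositions of Expected-Value Functions, *Math. Programming* **161**, (2017), 419-449.

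[16] Wu, Y., Grimmer, B., Some Unified Theory for Variance Reduced Prox-Linear Methods, arXiv:2412.15008, (2024).

[17] Zhang, J., Xiao, L., Stochastic Variance-Reduced Prox-Linear Algorithms for Nonconvex Composite Optimization, *Math. Programming* **195**, (2022), 649-691.
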